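\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pos}[1]{[#1]^+}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Capacity Margin for Many Freshness and Deadline Contracts on a Periodic Store-and-Forward Contact Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A store-and-forward satellite that carries status updates and deadline-constrained event reports generally needs more capacity than their mean load. We bound the required margin from both sides, over all causal policies and for any number of status flows and Poisson event classes. The model has one service--feeder contact pair per period and synchronized status generation. For zero stale tolerance, the margin is governed by an explicit weighted average of buffer requirements. The two bounds differ by a factor of two, by a reduction of the total loss allowance to a polylogarithmic fraction of the smallest class allowance, and additively by the allowance and a logarithmic term. For arbitrary tolerances, a linear program gives the margin up to a constant factor, a logarithmic factor in the traffic variance, and an additive term linear in the number of distinct contracts, up to a logarithm. With zero stale tolerance and heavy, highly reliable, single-contact event traffic, sufficiently many flows refreshed every $R$ contacts divide the square-root margin asymptotically by $\sqrt R$. In the same regime, power-law threshold populations produce every exponent between $0$ and $1/2$.
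\end{abstract}

\section{Introduction}
\label{sec:introduction}

A store-and-forward satellite serves a large device population through short, recurring contacts. Some devices send status updates, whose contracts limit the age of information (AoI) at the ground. Others send event reports, whose contracts limit the fraction of missed deadlines. An operator has to decide how many packets each contact must be able to carry.

\c{C}{\i}t{\i}r~\cite{citir} showed that mean load does not decide this question, and solved it exactly for one status flow and one event class whose packets have at most one eligible contact. Multiple flows and classes were left open. With many flows, a different mechanism matters. The scheduler can refresh some flows early and postpone them when a burst of events arrives. The status population then acts as a buffer for events that cannot themselves wait. This buffer has a running cost, because every early refresh wastes part of the previous one.

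We determine what this mechanism is worth. Our object is the \emph{capacity margin}, the least feasible capacity minus the mean load that the contracts require. We work with one contact pair per period, and allow arbitrary populations, age thresholds and deadlines.

Theorem~\ref{thm:hard} treats zero stale tolerance. Let $\sigma(y)$ be the buffer that the events require, by a single-interval overflow test, when they are given spare rate $y$. Let $\rho_{>r}$ be the load of the flows whose refreshes may be more than $r$ contacts apart. The margin is governed by
\[
\min_{s\ge0}\Bigl\{s+\sum_{r\ge1}\frac{\sigma(s+\rho_{>r})}{r(r+1)}\Bigr\}.
\]
No causal policy needs less than half of this amount. Periodic refresh requests with earliest-deadline-first (EDF) service attain it, when it is evaluated at a reduced loss allowance and increased by the stated additive terms. Theorem~\ref{thm:all} gives a coarser two-sided characterization for all stale and miss tolerances. Proposition~\ref{prop:wide} extends Theorem~\ref{thm:hard} to disjoint multi-slot windows under additional timing conditions. Section~\ref{sec:scaling} derives the scaling laws.

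\section{Related Work}
\label{sec:related}

The model is that of~\cite{citir}. Our converse develops its cohort bound, which considers the events of a single slot, into a bound that spans many contacts and includes the status flows. Sun et al.~\cite{sun} and Fountoulakis et al.~\cite{fountoulakis} minimize average AoI under timely-throughput constraints. To our knowledge, no earlier work gives two-sided bounds on the margin for a heterogeneous mixed population.

Without events and with zero tolerances, the problem is windows scheduling. Bar-Noy and Ladner~\cite{barnoy} meet the load bound up to a logarithmic additive term. Schedulers for AoI thresholds appear in~\cite{li,wang}. The one-channel case is NP-hard~\cite{kleinberg} and PSPACE-complete~\cite{fotakis}, so an efficient exact test cannot be expected. Fetik~\cite{fetik} obtains deterministic lower bounds from the fact, also used here, that spare density limits the mean surplus of visits in a window. Our subject is the further capacity made necessary by random traffic.

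The idea of converting a freshness constraint into a period and a deadline is taken from real-time databases~\cite{xiong04,xiong08}. The interval test for EDF is classical~\cite{horn}. We contribute the choice of these parameters against random traffic, and a converse that covers every causal policy. Square-root margins~\cite{halfin}, overflow estimates based on a critical time scale~\cite{courcoubetis}, and the view of deferrable demand as a battery~\cite{madjidian} are also established. In the battery model of~\cite{madjidian}, jobs arrive exogenously. Here an early refresh advances the next deadline of the same flow, which produces the weights $1/(r(r+1))$.

\section{System Model and QoS Requirements}
\label{sec:model}

\subsection{Network and Contacts}

Time is slotted, with period $P\ge2$. \emph{Contact} $k$ consists of service slot $kP$, in which at most $c_{\rm s}$ packets are collected, and feeder slot $kP+1$, in which at most $c_{\rm f}$ are forwarded. Forwarded packets reach the ground at time $kP+2$. The satellite holds at most $B$ packets, and sources have unlimited storage. Either node may discard packets.

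The satellite learns of new packets only in service slots. Policies are causal and may be randomized. All our bounds depend on the resources only through
\[
C=\min\{c_{\rm s},c_{\rm f},B\}.
\]
We write $(t,t+T]$ for the contacts $t+1,\ldots,t+T$.

\subsection{Status Flows}

Each flow $i$ in a finite nonempty set $\mathcal I$ generates an update at every time $kP$. Its age is the time since the generation of its newest delivered update. A slot is stale if this age exceeds the integer $A_i$. The contract requires the limit superior of the expected stale fraction to be at most $\varepsilon_i\in[0,1)$.

We take $A_i\ge P+1$. This loses nothing: a smaller threshold has the stale floor $\Phi=(P+1-A_i)/P$, and if $\varepsilon_i\ge\Phi$ it is equivalent to threshold $P+1$ with tolerance $(\varepsilon_i-\Phi)/(1-\Phi)$~\cite{citir}. Put
\[
a_i=(A_i-1)/P,\qquad R_i=\lfloor a_i\rfloor,\qquad \theta_i=a_i-R_i .
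\]

A \emph{refresh} delivers the current update. A flow is \emph{$g$-late} at contact $k$ if it has no refresh in $(k-g,k]$. If only current updates are delivered, then after startup the stale fraction of the $P$ slots beginning at $kP+2$ is
\begin{equation}
\label{eq:block}
(1-\theta_i)\ind\{R_i\text{-late}\}+\theta_i\ind\{(R_i+1)\text{-late}\}.
\end{equation}
Refresh rate $x$ therefore gives a stale fraction of at least
\begin{equation}
\label{eq:f}
f_i(x)=(1-\theta_i)\pos{1-R_ix}+\theta_i\pos{1-(R_i+1)x}.
\end{equation}
The \emph{load} $\rho_i$ is the solution of $f_i(x)=\varepsilon_i$ in $(0,1/R_i]$. In particular, $\rho_i=1/R_i$ when $\varepsilon_i=0$. Let $\rho=\sum_i\rho_i$, and let $m$ be the number of distinct pairs $(A_i,\varepsilon_i)$.

\subsection{Event Classes}

Each class $j$ in a finite nonempty set $\mathcal J$ generates a Poisson number of events with mean $\lambda_j>0$ in every slot. These counts are independent. The class has a relative deadline $D_j$. Its contract limits the long-run ratio of expected misses to expected arrivals to $\eta_j<1$.

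An event generated at time $\tau$ is \emph{eligible} at contact $k$ if $\tau\le kP$ and $kP+2\le\tau+D_j$. If it has $d+1\ge1$ eligible contacts, it has \emph{laxity} $d$ and is \emph{released} at the first of them. It lies \emph{inside} an interval that contains all of them. The numbers $N_{jd}(k)$ of such releases at contacts $k\ge1$ are independent Poisson variables, with means denoted by $\nu_{jd}$. Each class has at most two laxities. Define
\[
\nu_j=\sum_d\nu_{jd},\quad \kappa_j=\lambda_jP(1-\eta_j),\quad \ell_j=\nu_j-\kappa_j .
\]
Thus class $j$ must deliver $\kappa_j$ events per contact, and may lose $\ell_j$ eligible ones. We assume that every \emph{allowance} $\ell_j$ is positive, since otherwise no finite capacity suffices. The sums over $j$ are written $\nu,\kappa,\ell$, and $\ell_{\min}=\min_j\ell_j$.

The number of events inside an interval of $T$ contacts is Poisson with mean
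\[
\mu(T)=\sum_{j,d}\nu_{jd}\pos{T-d}.
\]
For $N\sim\operatorname{Poisson}(\mu)$ and real $x$, let $H(\mu,x)=\E\pos{N-x}$.

\subsection{Capacity Margin}

Let $C_{\rm req}$ be the least $C$ at which some policy meets all contracts. The \emph{capacity margin} is
\[
\Gamma=C_{\rm req}-\rho-\kappa .
\]
Throughout,
\[
L=\ln\bigl(P+\nu+|\mathcal J|+1/\ell_{\min}\bigr),
\]
and $K,K_0,K_1,K_2$ denote absolute constants. The value of $K$ may change between occurrences.

\section{A Multi-Contact Cohort Bound}
\label{sec:cohort}

A flow can skip refreshes in a coming interval only if it was refreshed early beforehand, or if it becomes stale. Early refreshes are made before the events of that interval are observed, and their average number is limited by the margin. In the next lemma, $z_i$ is the surplus refresh rate of flow $i$, and $p_i(g)$ is the frequency with which it is $g$-late.

\begin{lemma}[Cohort Bound]
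\label{lem:cohort}
Suppose all contracts can be met with capacity $C$. Then there are nonnegative numbers $z_i$, $p_i(R_i)$ and $p_i(R_i+1)$ such that $\sum_iz_i\le C-\rho-\kappa$ and, with $x_i=\rho_i+z_i$,
\begin{equation}
\label{eq:late}
\begin{gathered}
(1-\theta_i)p_i(R_i)+\theta_ip_i(R_i+1)\le\varepsilon_i,\\
p_i(g)\ge1-gx_i,\qquad p_i(R_i)-p_i(R_i+1)\le x_i .
\end{gathered}
\end{equation}
Moreover, take any integer $T\ge1$, sets $\mathcal A\subseteq\mathcal I$ and $\mathcal J_0\subseteq\mathcal J$, and $g_i\in\{R_i,R_i+1\}$. Let $\mu_0$ be the part of $\mu(T)$ due to $\mathcal J_0$. Then
\begin{multline}
\label{eq:cohort}
H\Bigl(\mu_0,\ CT-\sum_{i\in\mathcal A}\bigl(T/g_i-\pos{g_ix_i-1}\bigr)\Bigr)\\
\le T\sum_{j\in\mathcal J_0}\ell_j+\sum_{i\in\mathcal A}\lceil T/g_i\rceil\,p_i(g_i).
\end{multline}
The term $\pos{g_ix_i-1}$ may be omitted whenever $g_i$ divides $T$.
\end{lemma}

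The same $z_i$ appear for every $T$ and $\mathcal A$. This allows the costs of different time scales to be added.

\section{Joint Feasibility for Many Flows and Classes}
\label{sec:joint}

\subsection{Zero Stale Tolerance}

For $\delta>0$ and integer $T\ge1$, let $q_T(\delta)$ be the least real $x$ with $H(\mu(T),x)\le\delta T$. The buffer requirement at spare rate $y\ge0$ is
\begin{equation}
\label{eq:sigma}
\sigma_\delta(y)=\sup_{T\ge1}\pos{q_T(\delta)-(\nu+y)T}.
\end{equation}
It is convex and nonincreasing. It is finite because $H(\mu(T),\nu T)\le\sqrt{\nu T}\le\delta T$ for large $T$. With $\rho_{>r}=\sum_{i:R_i>r}1/R_i$, define
\begin{equation}
\label{eq:M}
M(\delta)=\min_{s\ge0}\Bigl\{s+\sum_{r\ge1}\frac{\sigma_\delta(s+\rho_{>r})}{r(r+1)}\Bigr\}.
\end{equation}

\begin{theorem}[Margin at Zero Stale Tolerance]
\label{thm:hard}
Let $\varepsilon_i=0$ for all $i$. For all populations, thresholds, rates, deadlines and positive allowances,
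\begin{equation}
\label{eq:hard}
\tfrac12M(\ell)\ \le\ \Gamma\ \le\ M\Bigl(\frac{\ell_{\min}}{KL^3}\Bigr)+\ell+\ln m+5 .
\end{equation}
The policy giving the upper bound has no stale slot after a finite startup period.
\end{theorem}

The events enter~\eqref{eq:M} only through $\sigma$, and the status population only through $\rho_{>r}$. The bounds are most informative when the allowances are comparable to one another and small relative to the margin.

\subsection{A Policy for the Upper Bound}

A \emph{job} needs one unit of capacity at one contact between its release and its due contact. An event is a job. A \emph{request} is a job that belongs to a group of flows. Served requests refresh the flows of that group in cyclic order. If a flow is selected repeatedly in one contact, it sends a single packet. Each packet is forwarded in the contact in which it is collected.

\begin{lemma}[Periodic Requests]
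\label{lem:requests}
Consider $n$ flows, an integer $r\ge1$, and $\beta\ge0$. Put $\alpha=(n+\beta+1)/r$. Through contact $t$, release $\lfloor\alpha t\rfloor$ requests and make the first $\pos{\lfloor\alpha t-\beta-1\rfloor}$ of them due. If all are served on time, no flow is $r$-late at any contact $t\ge r$. At most $\pos{\alpha T-\beta}$ requests lie inside any interval of length $T$.
\end{lemma}

These flows thus supply a buffer of $\beta$ packets at a rate cost of about $\beta/r$.

Periodic requests are \emph{mandatory} and known in advance. All other jobs are \emph{optional} and revealed on release. A set of jobs is \emph{schedulable} if at most $C|I|$ of them lie inside each interval $I$. The policy admits an optional job if it is schedulable together with all mandatory jobs and all previously admitted jobs. It serves mandatory and admitted jobs by EDF.

\begin{lemma}[Admission]
\label{lem:admission}
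If the mandatory jobs are schedulable, every mandatory or admitted job is served on time. Let $J_n(I)$ count the jobs inside $I$ that are mandatory or released by contact $n$. The number of rejections through contact $n$ is at most
\[
\sup\sum_I\pos{J_n(I)-C|I|},
\]
where the supremum is over families of disjoint intervals that begin by contact $n$.
\end{lemma}

The next lemma converts the single-interval test behind~\eqref{eq:sigma} into a long-run loss bound.

\begin{lemma}[Overflow]
\label{lem:overflow}
Let $U$ be concave on $[0,\infty)$ with $U(T)\ge\nu T$. Suppose that $H(\mu(T),U(T))\le\delta T$ for all integers $T\ge1$. Let $N(I)$ count the events inside $I$. With the same supremum,
\begin{multline*}
\limsup_{n\to\infty}\frac1n\E\sup\sum_I\pos{N(I)-U(|I|)-3|I|}\\
\le K\delta\ln^3(e+\nu+1/\delta).
\end{multline*}
\end{lemma}

\subsection{Arbitrary Tolerances}

A tolerance constrains only a long-run average, so it can be spent in busy periods and saved in quiet ones. This is free while the refresh rate stays on one linear piece of $f_i$.

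Call $0$, $1/\lceil a_i\rceil$ and $1/R_i$ the \emph{breakpoints} of flow $i$. Fix one nearest to $\rho_i$, and let $e_i$ be its distance from $\rho_i$. For a surplus rate $z\ge0$, define
\begin{equation}
\label{eq:u}
u_i(z)=e_i+z+\min\{z/\theta_i,R_i^{-2}\},
\end{equation}
where the last term is included only if the chosen breakpoint is $1/(R_i+1)$. In that case $\theta_i>0$. For the events, put
\[
\hat e_j=\min\{\ell_j,\kappa_j\},\qquad
W(T)=\sum_{j,d}\frac{\kappa_j}{\nu_j}\nu_{jd}\min\{T,d\}.
\]
The flexibility available over $T$ contacts is measured by
\begin{multline}
\label{eq:Psi}
\Psi(T)=\Bigl(s+\sum_j\hat e_j\Bigr)T+W(T)\\
+\sum_i\Bigl(u_i(z_i)T+\min\{\rho_iT,R_iu_i(z_i)\}\Bigr).
\end{multline}
Let $F(v)$ be the value of
\begin{equation}
\label{eq:LP}
\begin{aligned}
\text{minimize}\quad&s+\textstyle\sum_iz_i\\
\text{subject to}\quad&s\ge1,\qquad z_i\ge0,\\
&\Psi(T)\ge\sqrt{vT}\qquad(T=1,2,\ldots).
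\end{aligned}
\end{equation}
Constraints with $T\ge v$ hold automatically. The function $\Psi(T)$ is concave and piecewise linear in $(s,z)$. Flows with equal contracts may therefore be given equal $z_i$, and~\eqref{eq:LP} is a linear program of size $O(m(1+v))$.

\begin{theorem}[Margin for All Contracts]
\label{thm:all}
For all populations, thresholds, stale tolerances, rates, deadlines and positive allowances,
\begin{equation}
\label{eq:all}
\frac{F(\kappa/289)-1}{2}\le\Gamma\le K\bigl(F(KL\kappa)+m+|\mathcal J|L\bigr).
\end{equation}
\end{theorem}

\subsection{Multi-Slot Windows}

Let the service window occupy phases $[0,S)$ and the feeder window phases $[\phi,\phi+w)$, where $1\le S\le\phi$ and $1\le w\le P-\phi$. A contact is now the pair of windows in one period. Set
\[
C=\min\{c_{\rm s}S,c_{\rm f}w,B\},\qquad a_i=(A_i-\phi)/P,
\]
and assume $a_i\ge1$. An event generated at $\tau$ is eligible at contact $k$ if $\tau<kP+S$ and $kP+\phi+1\le\tau+D_j$. All derived quantities are defined as before. Let $\lambda=\sum_j\lambda_j$.

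\begin{proposition}[Disjoint Windows]
\label{prop:wide}
Let all $\varepsilon_i=0$. Feasibility requires $C-\rho-\kappa\ge M(\ell)/2$. Conversely, the contracts are feasible if $C-\rho-\kappa$ is at least the right side of~\eqref{eq:hard} and
\begin{enumerate}
\item $(A_i-\phi)\bmod P\ge w-1$ for all $i$;
\item no event has two eligible contacts;
\item $S\,H(\lambda,c_{\rm s})+w\,H(\lambda,c_{\rm f})\le\ell_{\min}/2$.
\end{enumerate}
\end{proposition}

The first condition makes the position of a refresh within the feeder window irrelevant. The third compares each link rate with the traffic of a single slot.

\section{Scaling Laws and Deployment Implications}
\label{sec:scaling}

We return to the model of Section~\ref{sec:model}. In Corollaries~\ref{cor:pool} and~\ref{cor:power}, $P$ is fixed and all $\varepsilon_i=0$. There is one event class, with $\nu\to\infty$ and $\ell=\nu^{-c}$ for a fixed $c\ge0$. Put
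\[
\Gamma_0=\sqrt{(1+2c)\,\nu\ln\nu}.
\]
This is the asymptotic margin of a link dedicated to events of laxity zero.

\subsection{What Freshness Flexibility Can Replace}

\begin{corollary}[Pooling and Its Limit]
\label{cor:pool}
Suppose all events have laxity zero and $R_i\le R$ for a fixed $R$.
\begin{enumerate}
\item For every status population, $\Gamma\ge(\frac12-o(1))\Gamma_0/\sqrt R$.
\item If the flows with $R_i=R$ have load at least $2\Gamma_0$, then $\Gamma\le(1+o(1))\Gamma_0/\sqrt R$. If also every $R_i$ divides $R$, then $\Gamma\sim\Gamma_0/\sqrt R$.
\end{enumerate}
If instead a fixed positive fraction of the eligible events has positive laxity, then $\Gamma=O(\ln\nu+\ln m)$ for every status population.
\end{corollary}

A status load of order $\sqrt{\nu\ln\nu}$ thus lets events with only one opportunity share the margin of $R$ contacts. Adding further flows with $R_i\le R$ gains at most a factor of two asymptotically. One contact of deadline slack has a much larger effect, because a waiting event incurs no running capacity cost.

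\subsection{Heterogeneous Thresholds}

\begin{corollary}[Intermediate Exponents]
\label{cor:power}
Fix $b>0$. Suppose all events have laxity zero, and for each $k\ge0$ there are $\lfloor\nu2^{-bk}\rfloor$ flows with $A_i=2^kP+1$. Then
\[
\Gamma=\Theta\Bigl(\nu^{\frac{b}{2b+1}}(\ln\nu)^{\frac{b+1}{2b+1}}\Bigr).
\]
\end{corollary}

The order of the margin is set by flows with $R_i$ near $(\nu/\ln\nu)^{1/(2b+1)}$. They carry a vanishing share of the load, so provisioning from a typical threshold gives the wrong exponent.

\subsection{When Mean Load Is Enough}

\begin{corollary}[Tolerance Threshold]
\label{cor:tolerance}
Consider $n$ flows with $A_i=RP+1$ and $\varepsilon_i=\varepsilon\le1/2$, and one event class of laxity zero. If $2n\varepsilon+\ell R\le\sqrt{\kappa R}/34$, then
\[
\Gamma\ge\sqrt{\kappa/R}\,/136-1/2 .
\]
If $n\varepsilon\ge K\sqrt{L\kappa R}$ and $\rho\ge K\sqrt{L\kappa}$, then $\Gamma=O(L)$.
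\end{corollary}

Under these load and allowance conditions, the square-root term disappears once about $\sqrt{\kappa R}$ flows may be stale on average. The location of this transition is determined within a factor $O(\sqrt L)$.

\section{Conclusion}
\label{sec:conclusion}

Status flows provide a buffer whose running cost is inversely proportional to their refresh interval. Theorem~\ref{thm:hard} turns this into a provisioning formula for arbitrary populations with zero stale tolerance, and shows that periodic requests with EDF come within the stated factors of every causal policy. Theorem~\ref{thm:all} covers all tolerances with a larger gap.

Neither theorem is an exact feasibility test. We do not know the best constant in place of two in~\eqref{eq:hard}. The analysis assumes reliable links, Poisson events and synchronized status generation. It does not treat overlapping windows or several contact pairs per period.

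\appendices
\section{Proofs of the Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:cohort}}

\begin{IEEEproof}
If $C=c_{\rm s}$, say that a packet \emph{uses} the contact in which it is collected. Otherwise it uses the contact in which it is forwarded. In both cases at most $C$ packets use a contact, and every successful event uses an eligible contact.

Let $X_i(k)$ indicate that a packet of flow $i$ uses contact $k$, and write $X_i(I)$ for the sum over $I$. In this proof, define lateness through $X_i$. After contact $k$, no delivered update is newer than the last used contact. Hence~\eqref{eq:block} is a lower bound on the stale fraction after startup.

Choose a sequence of horizons along which the expected time averages of $X_i$ and of the lateness indicators all converge. Call the limits $x_i$ and $p_i(g)$. The contract gives the first inequality of~\eqref{eq:late}. The second holds because one use prevents $g$-lateness at $g$ contacts. The third holds because a flow that is $R_i$-late but not $(R_i+1)$-late at $k$ has $X_i(k-R_i)=1$. The first two give $f_i(x_i)\le\varepsilon_i$, so $z_i=x_i-\rho_i\ge0$. Counting all uses gives $\sum_ix_i+\kappa\le C$.

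Put $k_i=\lceil T/g_i\rceil$ and $h_i=k_ig_i-T\in[0,g_i)$. The interval $(t-h_i,t+T]$ splits into $k_i$ windows of length $g_i$. Let $Y_i$ count those in which flow $i$ has no use. Then
\[
X_i((t,t+T])\ge k_i-X_i((t-h_i,t])-Y_i .
\]
Let $N$ count the events of $\mathcal J_0$ inside $(t,t+T]$, and let $Y$ count those among them that miss. The capacity of this interval gives
\[
Y+\sum_{i\in\mathcal A}Y_i\ge\pos{N-CT+Q_t},
\]
where $Q_t=\sum_{i\in\mathcal A}\bigl(k_i-X_i((t-h_i,t])\bigr)$.

The events counted by $N$ are generated after slot $tP$ and are not observed before contact $t+1$. Thus $N$ is independent of $Q_t$. By Jensen's inequality, the right side has expectation at least $H(\mu_0,CT-\E Q_t)$.

Average over $t$ and apply Jensen's inequality again. A missed event is counted for at most $T$ values of $t$, so the limit superior of the left side is at most the right side of~\eqref{eq:cohort}. The average of $\E Q_t$ tends to the sum over $\mathcal A$ of
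\[
k_i-h_ix_i=T/g_i-(h_i/g_i)(g_ix_i-1).
\]
This proves~\eqref{eq:cohort}. If $g_i$ divides $T$, then $h_i=0$.
\end{IEEEproof}

\subsection{Lower Bound in Theorem~\ref{thm:hard}}

\begin{IEEEproof}
Apply Lemma~\ref{lem:cohort} with $C=C_{\rm req}\le\nu+\rho+\Gamma$. Since $\varepsilon_i=0$, we have $p_i(R_i)=0$. Take $\mathcal J_0=\mathcal J$, $g_i=R_i$ and $\mathcal A=\{i:R_i\le r\}$. With $B_r=\sum_{i\in\mathcal A}R_iz_i$, inequality~\eqref{eq:cohort} yields
\[
H\bigl(\mu(T),(\nu+\Gamma+\rho_{>r})T+B_r\bigr)\le\ell T
\]
for every $T$. Hence $B_r\ge\sigma_\ell(\Gamma+\rho_{>r})$. Since $\sum_{r\ge R}1/(r(r+1))=1/R$,
\[
\sum_{r\ge1}\frac{\sigma_\ell(\Gamma+\rho_{>r})}{r(r+1)}
\le\sum_{r\ge1}\frac{B_r}{r(r+1)}=\sum_iz_i\le\Gamma .
\]
Choosing $s=\Gamma$ in~\eqref{eq:M} gives $M(\ell)\le2\Gamma$.
\end{IEEEproof}

\subsection{Lower Bound in Theorem~\ref{thm:all}}

\begin{IEEEproof}
Take the numbers of Lemma~\ref{lem:cohort} at $C=C_{\rm req}$, and write $u_i=u_i(z_i)$. Consider a flow whose chosen breakpoint is nonzero. We suppress its index, except on $\rho_i$. We claim that some $g\in\{R,R+1\}$ satisfies
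\begin{equation}
\label{eq:choice}
|\rho_i-1/g|\le u-z,\qquad p(g)\le2Ru .
\end{equation}

If the breakpoint is $1/R$, take $g=R$. Here $\varepsilon=(1-\theta)Re$, so $p(R)\le Re$.

If the breakpoint is $1/(R+1)$ and $z/\theta\le R^{-2}$, take $g=R+1$. By~\eqref{eq:late} and $\varepsilon=f(\rho_i)$,
\[
\theta p(R+1)\le\varepsilon-(1-\theta)(1-Rx)\le Rz+\theta(R+1)e ,
\]
which gives~\eqref{eq:choice}.

In the remaining case $u=e+z+R^{-2}$, and we take $g=R$. Then $1/R-\rho_i\le u-z$, and~\eqref{eq:late} gives
\[
p(R)\le\varepsilon+\theta x\le(1-R\rho_i)+(1/R+z)\le2Ru .
\]
This proves the claim.

Fix $T$, and evaluate $\Psi=\Psi(T)$ at $s=\Gamma$ and these $z_i$. Let $\psi_i=u_iT+\min\{\rho_iT,R_iu_i\}$. Let $\mathcal A$ contain the flows with a nonzero chosen breakpoint and $R_iu_i<\rho_iT$. Flows outside $\mathcal A$ have $\rho_iT\le\psi_i$. For flows in $\mathcal A$, \eqref{eq:choice} gives
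\[
T/g_i-\pos{g_ix_i-1}\ge\rho_iT-2\psi_i
\]
and $\lceil T/g_i\rceil p_i(g_i)\le2\psi_i$.

Take $\mathcal J_0=\{j:\ell_j\le\kappa_j\}$. Then $\hat e_j=\ell_j$ on $\mathcal J_0$ and $\hat e_j=\kappa_j$ elsewhere, so
\[
\kappa T\le\mu_0+W(T)+T\textstyle\sum_j\hat e_j .
\]
Inequality~\eqref{eq:cohort} now gives $H(\mu_0,\mu_0+2\Psi)\le2\Psi$. Hence $H(\mu_0,\mu_0)\le4\Psi$.

A Poisson variable of mean $\mu$ has second and fourth central moments $\mu$ and $\mu+3\mu^2$. By H\"older's inequality, $H(\mu,\mu)=\frac12\E|N-\mu|\ge\sqrt\mu/4$ for $\mu\ge1$. Therefore $\sqrt{\mu_0}\le16\Psi+1$, and
\[
\sqrt{\kappa T}\le\sqrt{\mu_0}+\sqrt\Psi\le17(\Psi+1).
\]
Thus $(\Gamma+1,z)$ is feasible in~\eqref{eq:LP} for $v=\kappa/289$. Its cost is at most $2\Gamma+1$.
\end{IEEEproof}

\section{Proofs of the Upper Bounds}

The policies start at contact $1$. Ignoring contact $0$ changes no long-run average.

\subsection{Proof of Lemma~\ref{lem:requests}}

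\begin{IEEEproof}
Let $X(t)$ count the requests served through contact $t$. For $t\ge r$,
\[
X(t)\ge\lfloor\alpha t-\beta-1\rfloor=\lfloor\alpha(t-r)\rfloor+n\ge X(t-r)+n .
\]
Every flow is therefore refreshed in $(t-r,t]$. The number of requests inside $(t,t+T]$ is
\[
\pos{\lfloor\alpha(t+T)-\beta-1\rfloor-\lfloor\alpha t\rfloor}\le\pos{\alpha T-\beta}.
\]
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:admission}}

\begin{IEEEproof}
Suppose EDF first misses a job due at $t'$. Let $t$ be the last contact up to $t'$ that had unused capacity or served a job due after $t'$, and put $t=0$ if there is none. The missed job and all jobs served in $(t,t']$ lie inside that interval. This contradicts schedulability.

Let $A(I)$ count the jobs inside $I$ that are mandatory or admitted through contact $n$. Call $I$ \emph{tight} if $A(I)=C|I|$. Each rejected job lies inside a tight interval. If two tight intervals intersect, their union is tight, because
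\[
A(I\cup I')+A(I\cap I')\ge A(I)+A(I').
\]
Merging gives disjoint tight intervals that contain all the rejected jobs. Each such interval contains at most $J_n(I)-C|I|$ of them.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:overflow}}

\begin{IEEEproof}
Put $L'=\ln(e+\nu+1/\delta)$, $Z(I)=N(I)-\mu(|I|)$ and $b(T)=U(T)-\mu(T)$. The function $b$ is concave and nonnegative, so $b(T)\ge(T/T')b(T')$ for $T\le T'$. Let $T_*=K_1(\nu+1)L'$ and $\Lambda=K_2L'\ge4$, with $K_1$ and then $K_2$ sufficiently large.

\emph{Long intervals.} Let $\gamma=1/(2\nu+2)$. For $|I|=T$,
\[
\E\pos{Z(I)-T}\le\gamma^{-1}\E e^{\gamma(Z(I)-T)}\le\gamma^{-1}e^{-\gamma T/2}.
\]
The sum over $T>T_*$ is at most $\delta$ for each starting contact.

\emph{A maximal inequality.} For every interval $I'$,
\begin{equation}
\label{eq:levy}
\Pr\Bigl\{\max_{I\subseteq I'}Z(I)>x+2\Bigr\}\le4\Pr\{Z(I')>x\}.
\end{equation}
We use L\'evy's argument twice. A Poisson variable of mean $\mu$ has median at least $\mu-\ln2$~\cite{choi}, so it is at least $\mu-1$ with probability at least $1/2$. Reveal the events inside $I'$ in decreasing order of release. Stop at the first left endpoint for which some interval $I$ has $Z(I)>x+2$. Extending $I$ to the left end of $I'$ adds only unrevealed events. With conditional probability at least $1/2$, the extension has $Z>x+1$. Applying the same argument to the right endpoints of the prefixes of $I'$ proves~\eqref{eq:levy}.

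\emph{A shift estimate.} Let $0<\mu\le2\nu T_*$, $y\ge0$ and $j=\lfloor y/\Lambda\rfloor$. We claim that
\begin{equation}
\label{eq:shift}
H(\mu,\mu+y-j)\le e^2H(\mu,\mu+y)+\delta .
\end{equation}
Let $p_k$ be the Poisson probabilities and $\chi_k=k\ln(k/\mu)-k+\mu$. The left side equals $\sum_{k>\mu+y}(k-\mu-y)p_{k-j}$. For these $k$, concavity of the logarithm gives $(k-\mu)\ln(k/\mu)\le2\chi_k$. Hence
\[
p_{k-j}\le(k/\mu)^jp_k\le e^{2\chi_k/\Lambda}p_k .
\]
The terms with $\chi_k\le\Lambda$ sum to at most $e^2H(\mu,\mu+y)$. For the others, use $p_k\le e^{-\chi_k}$, and note that $\chi_k\ge k$ when $k\ge e^2\mu$. They sum to at most
\[
e^{-\Lambda/4}\sum_{k>\mu}ke^{-\chi_k/4}\le K(1+\mu)^2e^{-\Lambda/4}\le\delta .
\]

\emph{Short intervals.} Consider lengths $T\le T_*$ in $[2^k,2^{k+1})$. Put $h=\max\{1,\lfloor2^k/(2\Lambda)\rfloor\}$. Round the endpoints of $I$ outward to multiples of $h$. The resulting interval $I'$ has length $T'\le(1+1/\Lambda)T$. At most one member of a disjoint family rounds to a given $I'$, and $b(T)\ge(1-1/\Lambda)b(T')$.

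By~\eqref{eq:levy} and~\eqref{eq:shift} with $y=b(T')$, the expected contribution of $I'$ is at most $4(e^2\delta T'+\delta)\le K\delta2^k$. It is zero if $\mu(T')=0$. There are at most $2^{k+2}/h^2\le64\Lambda^22^{-k}$ such intervals $I'$ per contact. Each $k$ therefore contributes at most $K\Lambda^2\delta$ per contact, and there are $O(L')$ values of $k$.
\end{IEEEproof}

\subsection{Upper Bound in Theorem~\ref{thm:hard}}

\begin{IEEEproof}
Let $\delta=\ell_{\min}/(K_0L^3)$ and $\sigma=\sigma_\delta$. Let $s$ attain $M(\delta)$, and let $n_r$ count the flows with $R_i=r$. Put
\[
y_r=s+\rho_{>r}\ \ (r\ge0),\qquad \beta_r=\sigma(y_r)-\sigma(y_{r-1}).
\]
Then $\beta_r\ge0$, with equality when $n_r=0$. For each $n_r>0$, use Lemma~\ref{lem:requests} with $\beta_r$, and call the request rate $\alpha_r$. Take
\[
C=\Bigl\lceil\nu+\sum_r\alpha_r+s+\sigma(y_0)+3\Bigr\rceil .
\]
Summation by parts gives
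\[
\sigma(y_0)+\sum_r\frac{\beta_r}{r}=\sum_{r\ge1}\frac{\sigma(y_r)}{r(r+1)} .
\]
Also $\sum_{r:n_r>0}1/r\le1+\ln m$. Thus $C\le\nu+\rho+M(\delta)+\ln m+5$. This is the required capacity bound, since $\nu=\kappa+\ell$.

Define $U(T)=\min_{r\ge0}\{\sigma(y_r)+(\nu+y_r)T\}$. By~\eqref{eq:sigma}, it satisfies the hypotheses of Lemma~\ref{lem:overflow}. The increments in $r$ of the expression being minimized are $\beta_r-n_rT/r$. By convexity of $\sigma$, they are first nonpositive and then nonnegative. Therefore
\[
U(T)=\sigma(y_0)+(\nu+s)T+\sum_r\min\{n_rT/r,\beta_r\}.
\]
At most $\sum_r(\alpha_rT-\min\{n_rT/r,\beta_r\})$ requests lie inside an interval of length $T$. They leave capacity at least $U(T)+3T$.

By Lemmas~\ref{lem:requests} and~\ref{lem:admission}, no flow is stale after startup. Moreover, $\ln(e+\nu+1/\delta)\le(4+\ln K_0)L$. Lemmas~\ref{lem:admission} and~\ref{lem:overflow} bound the total rejection rate by $K\ell_{\min}(4+\ln K_0)^3/K_0$. For large $K_0$ this is at most $\ell_{\min}/2$, so every event contract holds.
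\end{IEEEproof}

\subsection{Upper Bound in Theorem~\ref{thm:all}}

\begin{IEEEproof}
Let $K_1$ be large and $K_0=3840^2K_1$. Take an optimal solution $(s,z)$ of~\eqref{eq:LP} for $v=K_0L\kappa$, with equal $z_i$ for equal contracts. Write $u_i=u_i(z_i)$.

\emph{Step 1: Operating rates.} Fix one contract and suppress its index, except on $\rho_i$. The \emph{clearance} of a rate is its distance from the breakpoints. There are at most two positive breakpoints, so any positive rate can be \emph{raised} by at most $6h$ to obtain clearance at least $h$. We first assign rates of clearance at least $u/10$.

If $e\ge u/10$, use $\rho_i$. Otherwise, if $z\ge u/10$, raise $\rho_i$ by at most $6z$.

In the remaining case the last term of~\eqref{eq:u} exceeds $4u/5$. Let $h$ be a quarter of that term, and put $x_\pm=1/(R+1)\pm h$. Both rates have clearance $h$ and are at least $\rho_i/4$, and $x_-\le\rho_i\le x_+$. Choose $p\in[0,1]$ with $pf(x_+)+(1-p)f(x_-)=\varepsilon$. The function $x+f(x)/a$ is constant below $1/(R+1)$, and has slope $\theta(R+1)/a\le2\theta$ from there to $1/R$. Hence
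\[
px_++(1-p)x_-\le\rho_i+2\theta h\le\rho_i+z .
\]
Assign $x_+$ to a uniformly chosen fraction $p$ of these flows, rounding their number up. Assign $x_-$ to the rest.

Flows with the same contract and rate form a \emph{group}. There are at most $2m$ groups. If a group of $n$ flows has $nu<160$, raise its rate again to clearance at least $16/n$. With $x$ its final rate, put
\[
\gamma=\lceil nx\rceil+1,\qquad\omega=\max\{16,nu/10\}-2 .
\]
Then $\gamma/n$ has clearance at least $\omega/n$, and
\begin{equation}
\label{eq:groups}
\begin{gathered}
\gamma\ge\omega\ge\max\{14,nu/12\},\qquad\gamma\ge n\rho_i/4,\\
\textstyle\sum_{\rm groups}\gamma\le\rho+6\sum_iz_i+Km .
\end{gathered}
\end{equation}
Order each group uniformly at random. By symmetry, all freshness contracts hold if each group has mean stale fraction at most $f((\gamma-1)/n)$.

Call a group \emph{hard} if $\gamma>n/R$, and \emph{elastic} otherwise. A hard group arises only after a raise, so the $u_i$ of all flows in hard groups sum to at most $10\sum_iz_i+320m$. Serve a hard group by Lemma~\ref{lem:requests} with $r=R$ and $\alpha=\gamma$. Its parameter is $\beta=\gamma R-n-1\ge R\omega/2$.

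\emph{Step 2: Quotas.} Call a pair $(j,d)$ with $\nu_{jd}>0$ a \emph{stream}. It is \emph{small} if $\nu_{jd}\le K_1L$, and \emph{large} otherwise. Give each small stream its own $\lceil3K_1L\rceil$ units per contact. Its loss rate is then at most $e^{-K_1L}$. Define
\[
\pi_j=\frac{\kappa_j+\min\{\ell_j,1\}/2}{\nu_j},\quad
\omega_{jd}=\min\{\pi_j,1-\pi_j\}\nu_{jd},
\]
so that $\sum_d\omega_{jd}\ge\hat e_j/2$. Put
\begin{gather*}
\Omega=1+\sum_{\rm elastic}\omega+\sum_{\rm large}\omega_{jd},\\
V=K_1L(\kappa+|\mathcal J|L),\qquad T_0=\lceil64V/\Omega^2\rceil,\\
\xi_t=\sum_{\rm large}\pi_j\bigl(N_{jd}(t)-\nu_{jd}\bigr),\quad
Z_t=\frac1{T_0}\sum_{k=0}^{T_0-1}\xi_{t-k}.
\end{gather*}
The policy simulates $\xi_t$ for $t\le0$.

Contact $t$ is \emph{good} if two conditions hold. First, $N_{jd}(t)\ge\nu_{jd}/2$ for every large stream. Second, the sum of $\xi$ over every interval $I\subseteq(t-T_0,t]$ has modulus at most $\sqrt{V|I|}$. Otherwise the contact is \emph{bad}. Since $\xi_t$ has variance at most $\kappa+|\mathcal J|$, Bernstein's inequality for Poisson sums gives
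\begin{equation}
\label{eq:bad}
\Pr\{\text{bad}\}\le2T_0^2e^{-\sqrt{K_1}L/2}+2|\mathcal J|e^{-K_1L/8}.
\end{equation}

At a good contact, $|Z_t|\le\Omega/8$. A large stream then offers
\[
\lceil\pi_jN_{jd}(t)-\omega_{jd}Z_t/\Omega\rceil
\]
of its new events as optional jobs and discards the rest. This number lies between $\pi_j\nu_{jd}/4$ and $N_{jd}(t)$. An elastic group releases $\gamma-\omega Z_t/\Omega$ optional requests, rounded randomly without bias. At a bad contact, large streams offer nothing and an elastic group releases $\gamma$ requests. The number released by a group is always within $\omega/4$ of $\gamma$.

For an elastic group put $\beta=R\omega/4$. If $\beta\ge2\gamma$, give all its requests laxity $\lfloor\beta/(2\gamma)\rfloor$. Otherwise give laxity one to as many new requests as possible, up to $\lfloor\beta\rfloor$ per contact, and laxity zero to the others. After any contact, at most $\beta$ released requests are not yet due. Of those released in an interval of length $T$, at least $\min\{\gamma T,R\omega\}/32$ are due after it.

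\emph{Step 3: Capacity.} Put
\[
s'=s+\sum_{i\ {\rm hard}}u_i+2\sum_{\rm small}\nu_{jd}+\sqrt{K_0}\,|\mathcal J|L .
\]
Apply Lemma~\ref{lem:admission} to the groups and large streams, with capacity
\[
C'=\Bigl\lceil\sum_{\rm groups}\gamma+\sum_{\rm large}\pi_j\nu_{jd}+2m+2|\mathcal J|+1+s'\Bigr\rceil .
\]
By~\eqref{eq:groups}, $C'$ and the capacity for small streams together satisfy the bound in~\eqref{eq:all}. Define the nondecreasing function
\[
G(T)=s'T+\sum_{\rm groups}\frac{\min\{\gamma T,R\omega\}}{32}
+\sum_{\rm large}\frac{\pi_j\nu_{jd}\min\{T,d\}}{4}.
\]
A termwise comparison with~\eqref{eq:Psi} gives
\[
G(T)+\Omega T\ge\frac{\Psi(T)+\sqrt{K_0}\,|\mathcal J|LT}{384}\ge10\sqrt{VT}.
\]
For $T<T_0$ we have $\Omega T\le8\sqrt{VT}$, and hence $G(T)\ge2\sqrt{VT}$.

Let $I$ consist of $T$ good contacts, and put $T'=\min\{T,T_0-1\}$. The sum of $\xi_t-Z_t$ over $I$ is an average, over $0\le k<T_0$, of the difference between the sums of $\xi$ over $I$ and over $I-k$. After cancellation, each difference involves two intervals of length $\min\{T,k\}$. Each of them lies in $(t-T_0,t]$ for some $t\in I$. Therefore
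\begin{equation}
\label{eq:filter}
\Bigl|\sum_{t\in I}(\xi_t-Z_t)\Bigr|\le2\sqrt{VT'}\le G(T).
\end{equation}
The term $2m+2|\mathcal J|+1$ in $C'$ covers rounding and the unassigned share $Z_t/\Omega$. Subtract the optional jobs due after $I$, and use Lemma~\ref{lem:requests} for the hard groups. The number of jobs inside $I$ is at most $C'T+2\sqrt{VT'}-G(T)\le C'T$.

If an interval has $k\ge1$ bad contacts, apply~\eqref{eq:filter} to its at most $k+1$ good runs. Its excess over capacity is at most $4k\sqrt{VT_0}$. At most one interval in Lemma~\ref{lem:admission} crosses the horizon, and the same argument bounds its excess in terms of the bad contacts before the horizon, plus a constant. The rejection rate is thus at most $4\sqrt{VT_0}\Pr\{\text{bad}\}$.

\emph{Step 4: Contracts.} Since $\E Z_t=0$, the unrounded quota formulas have means $\pi_j\nu_{jd}$ and $\gamma$. By the Cauchy--Schwarz inequality, overriding them at bad contacts changes these means by a total of at most $e^{KL}\sqrt{\Pr\{\text{bad}\}}$. Also $T_0\le65V\le K_1e^{KL}$. By~\eqref{eq:bad}, for large $K_1$ these changes, the rejections, and the losses of small streams have total rate at most
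\[
\zeta=\min\{1,\ell_{\min}\}/(2P).
\]
Class $j$ therefore delivers at rate at least $\pi_j\nu_j-\zeta\ge\kappa_j$. Hard groups are never stale after startup.

Consider an elastic group, and first count rejected requests as served on release. Let $1/g$ be a positive breakpoint. The number $X$ of requests served in any $g$ consecutive contacts is within $g\omega/4+\beta\le g\omega/2$ of $g\gamma$. Since $|g\gamma-n|\ge g\omega$, the numbers $X$ and $g\gamma$ lie on the same side of $n$. The number $\pos{n-X}$ of $g$-late flows is thus affine in $X$. By~\eqref{eq:block}, mean release rate $\gamma$ would give total stale fraction $nf(\gamma/n)$.

Removing one request adds at most $a$ to the sum of~\eqref{eq:block} over flows and contacts. The actual total is therefore at most $nf(\gamma/n)+a\zeta$. Finally, $a\zeta\le R/P\le(1-\theta)R$, and $f$ has slope at most $-(1-\theta)R$ below $1/R$. The total is at most $nf((\gamma-1)/n)$, as Step~1 requires.
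\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:wide}}

\begin{IEEEproof}
For the converse, count collections if $C=c_{\rm s}S$, and forwardings otherwise. Nothing is collected during a feeder window, so at most $C$ packets use each contact. Formula~\eqref{eq:block} bounds from below the stale fraction of the $P$ slots beginning at $kP+\phi+1$. Events released after contact $t$ are unobserved throughout contact $t$. The proofs of Lemma~\ref{lem:cohort} and of the lower bound therefore apply unchanged.

For sufficiency, keep at most $c_{\rm s}$ of the events generated in each service slot. Also keep at most $c_{\rm f}$ eligible events with each deadline $kP+\phi+1,\ldots,kP+\phi+w$. By condition~3, this discards at most $\ell_{\min}/2$ events per contact on average. Apply the admission rule of Theorem~\ref{thm:hard} to the others as they are observed. It rejects at rate at most $\ell_{\min}/2$.

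It remains to carry out EDF. Fix a rule for ties. After service slot $u=0,\ldots,S-1$, hold the first $\min\{(u+1)c_{\rm s},C\}$ known pending jobs in EDF order, or all of them if there are fewer. At most $c_{\rm s}$ jobs become known in each slot after the first. If a held job is displaced, only newly known jobs enter. Otherwise the held set grows by at most $c_{\rm s}$. The service limit is respected in both cases.

Displacement occurs only once the size limit is $C$, so a displaced job is not needed again in that contact. By condition~2 and Lemma~\ref{lem:admission}, it is a request, which can use a later update. Forward the events in deadline order and then the updates. Every forwarded event is on time, since at most $c_{\rm f}$ share each deadline in the window. After startup, condition~1 bounds the age of flow $i$ by $R_iP+\phi+w-1\le A_i$.
\end{IEEEproof}

\section{Proofs of the Scaling Laws}

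We use the standard Poisson moderate-deviation estimate
\[
H(\mu,\mu+x\sqrt\mu)=\sqrt\mu\,e^{-(1+o(1))x^2/2},
\]
which is uniform for $\mu\ge\nu$ and $x=\Theta(\sqrt{\ln\nu})$. By Jensen's inequality, $H(\mu,\mu+y)$ is nondecreasing in $\mu$. Hence there is $\Gamma_1\sim\Gamma_0$ such that, for $\delta=\ell/(KL^3)$ and all $T$,
\begin{equation}
\label{eq:gauss}
q_T(\delta)\le\mu(T)+\Gamma_1\sqrt T .
\end{equation}
In particular, $\sigma_\delta(y)\le\Gamma_1^2/(4y)$, and $\sigma_\delta(y)=0$ for $y\ge\Gamma_1$.

For lower bounds, keep the terms of~\eqref{eq:M} with index at least $r$, and take $T=r$ in~\eqref{eq:sigma}. This gives
\begin{equation}
\label{eq:onescale}
M(\ell)\ge q_r(\ell)/r-\nu-\rho_{>r}.
\end{equation}

\subsection{Proof of Corollary~\ref{cor:pool}}

\begin{IEEEproof}
At laxity zero, $q_R(\ell)-\nu R\sim\Gamma_0\sqrt R$. Part~1 follows from~\eqref{eq:onescale} and Theorem~\ref{thm:hard}.

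Under the load condition of part~2, the terms with $r<R$ vanish. Thus
\[
M(\delta)\le\min_{s>0}\{s+\Gamma_1^2/(4sR)\}=\Gamma_1/\sqrt R .
\]
If every $R_i$ divides $R$, apply Lemma~\ref{lem:cohort} with $T=R$, $g_i=R_i$, and all flows and events. It gives $(C_{\rm req}-\rho)R\ge q_R(\ell)$, which is the matching lower bound.

If a fraction $c'>0$ of the events has positive laxity, then $\mu(T)\le\nu T-c'\nu$. By~\eqref{eq:gauss}, $\sigma_\delta$ vanishes at $y=\Gamma_1^2/(4c'\nu)=O(\ln\nu)$. Hence $M(\delta)=O(\ln\nu)$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:power}}

\begin{IEEEproof}
Put $r_*=(\nu/\ln\nu)^{1/(2b+1)}$ and $s_*=\sqrt{\nu\ln\nu/r_*}$. Then $s_*$ has the claimed order. For $r=O(r_*)$ we have $\rho_{>r}=\Theta(\nu r^{-1-b})$.

Take $s=s_*$ in~\eqref{eq:M} for $M(\delta)$. The terms with $r\le r_*$ sum to $O(r_*^b\ln\nu)=O(s_*)$. The others sum to $O(\Gamma_1^2/(s_*r_*))=O(s_*)$. Since $m=O(\ln\nu)$, the upper bound follows.

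For the lower bound, take $r=\lceil tr_*\rceil$ in~\eqref{eq:onescale}, with $t$ fixed. The ratio $\sqrt{\nu/r}/\ell$ grows at least as a positive power of $\nu$. Hence, for large $\nu$,
\[
q_r(\ell)/r-\nu\ge c_1s_*t^{-1/2},\qquad \rho_{>r}\le c_2s_*t^{-1-b},
\]
where $c_1,c_2>0$ depend only on $b$ and $c$. A sufficiently large $t$ gives $M(\ell)=\Omega(s_*)$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:tolerance}}

\begin{IEEEproof}
Here $u_i(z)=\varepsilon/R+z$ and $W=0$. For $v=\kappa/289$, the constraint at $T=R$ implies
\[
2R\Bigl(s+\sum_iz_i\Bigr)+\ell R+2n\varepsilon\ge\sqrt{\kappa R}/17 .
\]
Under the first hypothesis, $F(\kappa/289)\ge\sqrt{\kappa/R}/68$.

Under the second, take $s=1$ and $z=0$. Then
\[
\Psi(T)\ge\min\{\rho T,\ n\varepsilon(1+T/R)\}\ge K\sqrt{L\kappa T},
\]
so the program in the upper bound of~\eqref{eq:all} has value one. Theorem~\ref{thm:all} gives both conclusions.
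\end{IEEEproof}

\end{document}
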